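# THE LEAST UPPER BOUND ON EMPIRICAL LIKELIHOOD COVERAGE AT HIGH CONFIDENCE LEVELS

Claude

*Autonomous unpublished manuscript*

Consider the empirical likelihood ratio confidence region based on $k$ estimating equations and i.i.d. continuous data, with the chi-square critical value for level $1-\alpha$. For each fixed $k\ge2$, we show that the least upper bound on its coverage probability, over all sample sizes and all distributions, is $1-\alpha+o(\alpha)$ as $\alpha\to0$. No moment condition is imposed. For $k=1$ the statement is false.

**1. Introduction.** An empirical likelihood ratio confidence region can miss the true parameter in two ways. The convex hull of the values of the estimating function may miss the origin. Or it may contain the origin while the log likelihood ratio exceeds the critical value. Tsao (2004) studied the first of these. He proved for $k\le2$, and conjectured for all $k$, that the coverage probability with $n$ observations is at most Wendel's (1962) probability

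$$b(k,n)=1-2^{1-n}\sum_{j=0}^{k-1}\binom{n-1}{j}.$$

For absolutely continuous distributions, this inequality follows in every dimension from a theorem of Wagner and Welzl (2001). Zhang and Shao (2016) gave related bounds for time series. Chen, Variyath and Abraham (2008) and Tsao and Wu (2013) modified the method so as to remove the convex hull constraint.

These bounds correspond to an infinite critical value. For fixed $k$, $b(k,n)$ tends to one exponentially fast, so it says little about the under-coverage of the regions actually used. That under-coverage is usually explained by the Bartlett expansion [DiCiccio, Hall and Romano (1991)], which concerns one smooth distribution with many moments, at a fixed level, as $n\to\infty$. It leaves open whether some distribution and sample size could make the method markedly conservative.

We answer this question at high confidence levels. When $k\ge2$, no distribution and no sample size gives an error rate below $(1-o(1))\alpha$, and the constant $1$ is best possible. When $k=1$, the error rate can be of smaller order than $\alpha$.

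The closest earlier results on small error rates are large deviation theorems: Hoeffding (1965) for the multinomial likelihood ratio, Woodroofe (1978) for exponential families, and Kitamura (2001) for the error exponent of empirical likelihood. From this literature we take the device of tilting the distribution and integrating over a level surface of the Kullback–Leibler information, together with the local limit argument of Stone (1965). The new steps are a comparison of the resulting integral with its chi-square value, and a reduction of arbitrary distributions to a form in which the comparison applies.

**2. Main results.** Let $Y_1,\dots,Y_n$ be i.i.d. copies of $Y$, and let $m(Y,\theta)\in\mathbb R^k$ be an estimating function for $\theta_0$. Following Owen (1990) and Qin and Lawless (1994), put

$$R(\theta)=\sup\Big\{\prod_{i=1}^n nw_i:\ \sum_{i=1}^n w_im(Y_i,\theta)=0,\ w_i\ge0,\ \sum_{i=1}^n w_i=1\Big\},\tag{2.1}$$

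with $R(\theta)=0$ if there are no such weights. Let $l(\theta)=-2\log R(\theta)$ and $\mathcal C_r=\{\theta:l(\theta)<r\}$.

Write $X=m(Y,\theta_0)$ and $X_i=m(Y_i,\theta_0)$. We call $X$ *continuous* if $P(\lambda\cdot X=0)=0$ for every $\lambda\ne0$. The nominal error rate of $\mathcal C_r$ is

$$\alpha(r)=P(\chi^2_k\ge r)\sim (r/2)^{k/2-1}e^{-r/2}/\Gamma(k/2),\qquad r\to\infty.\tag{2.2}$$

Let $B(k,r)$ be the supremum of $P(\theta_0\in\mathcal C_r)$ over all $n$ and all continuous $X$ with mean zero.

**THEOREM 1.** *Fix $k\ge2$.*

(a) *For every $\varepsilon>0$ there is $r_0$ such that, for all $r\ge r_0$, all $n$ and all continuous $X$,*

$$P(\theta_0\in\mathcal C_r)\le1-(1-\varepsilon)\alpha(r).\tag{2.3}$$

*Consequently, $\{1-B(k,r)\}/\alpha(r)\to1$ as $r\to\infty$.*

(b) *For every $c>0$ there are $\varepsilon>0$ and $r_0$ such that $P(\theta_0\in\mathcal C_r)\le1-(1+\varepsilon)\alpha(r)$ for all $r\ge r_0$, all $n\le cr$ and all continuous $X$.*

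The two inequalities do not require $X$ to have a mean. Part (b) says that the bound can be approached only when $r/n\to0$. Dimension one is an exception.

**THEOREM 2.** *For $k=1$, $\{1-B(1,r)\}/\alpha(r)=O(r^{-1/2})$ as $r\to\infty$.*

PROOF. If $j$ observations equal $1$ and $n-j$ equal $-1$, where $0<j<n$, then

$$l(\theta_0)=2j\log(2j/n)+2(n-j)\log\{2(n-j)/n\}.$$

The largest of these values, at $j=1$, is $r_n=2n\log2-2\log n+O(1)$. Given $r$, take the largest $n$ with $r_n<r$. Let $X$ be symmetric, continuous and supported close enough to $\{-1,1\}$. Then $l(\theta_0)<r$ whenever both signs occur, so the error rate is $2^{1-n}=O(r^{-1}e^{-r/2})$. Now use (2.2). □

The rest of this section proves Theorem 1. Lemmas 2 and 3 show that a sequence of distributions whose error rate is $O(\alpha(r))$ has a regular limit. With Lemma 6, we then bound the ratio of actual to nominal error from below by an average over the unit sphere. Lemmas 4 and 5 show that this average is at least one.

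We begin with three scalar inequalities. For $v\ge-1$ let

$$\kappa(v)=(1+v)\log(1+v)-v,\qquad a(v)=2\kappa(v)/v^2,\qquad\varphi(v)=v\{1+a(v)\}/2.$$

Values at $0$ and $-1$ are defined by continuity. For $v<-1$ put $\kappa(v)=1$ and $a(v)=2/v^2$.

**LEMMA 1.** *For $v>-1$,*

$$(1+v/3)^{-1}\le a(v)\le2,\tag{2.4}$$

$$(1+v)\varphi'(v)^2\le1+v/3,\tag{2.5}$$

$$v^{-2}(1+v)\log^2(1+v)\le1-\tfrac34\{1-a(v)\}^2.\tag{2.6}$$

*The first inequality in (2.4) is strict for $v\neq0$.*

PROOF. We have $a(v)=\int_0^12(1-t)(1+tv)^{-1}dt$. Jensen's inequality and $a(-1)=2$ give (2.4).

Next, $\varphi'(v)=\frac12+v^{-2}\{v-\log(1+v)\}=\frac12+\int_0^1t(1+tv)^{-1}dt$, which is positive and decreasing. Let $g(v)=v^2[\{(1+v/3)/(1+v)\}^{1/2}-\varphi'(v)]$. Then $g(0)=0$ and

$$g'(v)=\frac{v(2+v)}{1+v}\Big[\frac{2v+3}{\{(2v+3)^2-v^2\}^{1/2}}-1\Big].$$

This has the sign of $v$, so $g\ge0$, which is (2.5).

With $u=\log(1+v)$, the left side of (2.6) is $u^2/\{2(\cosh u-1)\}$, and $1-a(v)=(\sinh u-u)/(\cosh u-1)$. Thus (2.6) follows from

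$$(\cosh u-1)^2-\tfrac12u^2(\cosh u-1)-\tfrac34(\sinh u-u)^2=\sum_{j\ge4}\{2^{2j-3}-2(j-1)^2\}\frac{u^{2j}}{(2j)!}\ge0.\quad\square$$

From now on we consider a sequence of sample sizes $n$, continuous distributions $P$ of $X$, and critical values $r\to\infty$, such that

$$P\{l(\theta_0)\ge r\}/\alpha(r)\to\ell<\infty.\tag{2.7}$$

The subscript $n$ marks dependence on the term of the sequence, and we pass to subsequences freely. Our aim is to prove that $\ell\ge1$.

All the observations lie on one side of a given hyperplane through the origin with probability at least $2^{1-n}$. Hence (2.2) and (2.7) give $n\ge0.7r$ eventually, and we may assume $n/r\to N\in[0.7,\infty]$. Put $\nu_n=(n/r)P$.

Let $f$ be a bounded function with $0\le f(x)\le(1+\lambda\cdot x)_+$ for some $\lambda$, and with $Z=Ef(X)>0$. Let $W=\sum_i\log f(X_i)$. The arithmetic–geometric mean inequality applied to (2.1) gives $R(\theta_0)\prod_if(X_i)\le1$, so $l(\theta_0)\ge2W$. Let $E_f$ denote expectation when the $X_i$ are i.i.d. with law $f\,dP/Z$. For any event $\mathcal A$,

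$$P\{l(\theta_0)\ge r,\ \mathcal A\}\ge Z^nE_f(e^{-W};\,W\ge r/2,\ \mathcal A).\tag{2.8}$$

With $y(f)=\int(f-1)\,d\nu_n$ and $H(f)=\int\kappa(f-1)\,d\nu_n$, we have

$$Z=1+ry(f)/n,\qquad E_fW=r\{H(f)+y(f)\}/Z.\tag{2.9}$$

**LEMMA 2.** *Assume (2.7). Fix $c>0$, and let $f=\{1+\min(\lambda_n\cdot x,c)\}_+$ for any vectors $\lambda_n$. If $\limsup H(f)<1/2$, then $\limsup y(f)\le0$.*

PROOF. Otherwise, $H(f)\le\frac12-\varepsilon$ and $y(f)\ge\varepsilon$ along a subsequence. Shrinking $\lambda_n$ decreases $H$ and moves $y$ continuously to zero, so we may take $y(f)=\varepsilon$. Then $E_fW\le r/2$.

For $t\ge0$ let $f_t=\{1+t\min(\lambda_n\cdot x,c)\}_+$. By convexity, $y(f_t)\ge t\varepsilon$ for $t\ge1$. For such $t$, Jensen's inequality gives

$$E_{f_t}W\ge n\log Z\ge0.7r\log(1+t\varepsilon/0.7).$$

So there is a bounded sequence of values $t\ge1$ with $E_{f_t}W=r/2+r^{2/3}$. On the bounded range of these $f_t$ we have $f_t\log^2f_t\le C\kappa(f_t-1)$. By (2.9), the variance of $W$ is therefore $O(r)$. Chebyshev's inequality and (2.8) give

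$$P\{l(\theta_0)\ge r\}\ge\tfrac12Z^n\exp(-r/2-2r^{2/3}).$$

Since $Z^n$ grows exponentially in $r$, this contradicts (2.7). □

For a measure $M$ on $\mathbb R^k$ whose values are nonnegative definite matrices, write

$$\Phi_\lambda(g)=\int g(\lambda\cdot x)\,M(dx),\qquad K(\lambda)=\tfrac12\lambda^T\Phi_\lambda(a)\lambda.$$

We use $v$ for the argument $\lambda\cdot x$. Nonsingular linear transformations of $X$ do not change $l(\theta_0)$.

**LEMMA 3.** *Assume (2.7). After linear transformations of $X$ and along a subsequence, there is a compactly supported $M$ with $M(\mathbb R^k)=I$ such that, for every large enough $L$,*

$$\nu_n(|x|>L)\to0,\qquad\int_{|x|\le L}x\,d\nu_n\to0,\qquad xx^T1_{\{|x|\le L\}}\nu_n(dx)\to M\ \text{weakly}.\tag{2.10}$$

*The closure $D$ of $\{K<1/2\}$ is a compact, strictly convex neighborhood of the origin. For $\lambda\in D$ and $x$ in the support of $M$, we have $-1\le\lambda\cdot x\le2$.*

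PROOF. The continuous function $\Psi(\lambda)=\int\min\{(\lambda\cdot x)^2,1\}\,d\nu_n$ increases along every ray from $0$ to $n/r\ge0.7$. So $\{\Psi\le1/4\}$ is a compact neighborhood of the origin. Choose $k$ of its points with largest absolute determinant, and change coordinates so that they become the standard basis $e_1,\dots,e_k$. Then $\Psi(e_j)\le1/4$. By Cramer's rule, $\Psi>1/4$ outside $[-1,1]^k$.

Apply Lemma 2 with $c=2$ and $\lambda_n=\pm e_j$. It applies because $H\le\kappa(2)\Psi(e_j)<1/3$. The two values of $y$ add up to

$$\int\{\min(|x_j|,2)-1\}_+\,d\nu_n\ge0.$$

So this integral and both values of $y$ tend to zero. In particular $\nu_n(|x_j|\ge2)\to0$, and the first two limits in (2.10) follow. The upper bounds on $\Psi$ give a weak limit $M$, and the lower bound shows that $M(\mathbb R^k)$ is positive definite. A further fixed linear transformation makes it $I$.

Away from the origin, $M(dx)=xx^T\nu(dx)$ for a measure $\nu$. Put

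$$y_\infty(\lambda)=\int(-1-\lambda\cdot x)_+\,d\nu.$$

For fixed $\lambda$ and large $c$, the function $f$ of Lemma 2 has $H(f)\to K(\lambda)$ and $y(f)\to y_\infty(\lambda)$. Hence $K(\lambda)<1/2$ implies $y_\infty(\lambda)=0$, that is, $v\ge-1$ on the support of $M$. On the convex set of $\lambda$ with this last property,

$$K(\lambda)=\tfrac12\lambda^TM(\{0\})\lambda+\int\kappa(\lambda\cdot x)\,d\nu$$

is strictly convex. So $D$ is strictly convex.

Suppose that $K(\lambda)<1/2$ and that the maximum $h$ of $\lambda\cdot x$ on the support exceeds $2$. By (2.4),

$$K(-\lambda/h)\le|\lambda|^2/h^2\le|\lambda|^2/(2+2h/3)\le K(\lambda)<1/2.$$

A slightly longer multiple of $-\lambda/h$ still has $K<1/2$, but it violates $v\ge-1$. Thus $v\le2$. Then $K(\lambda)\ge0.3|\lambda|^2$ on $D$, so $D$ is compact. □

Let $\Sigma$ be the boundary of $D$. For $\lambda\in\Sigma$ define

$$A=\Phi_\lambda(a),\qquad z=\tfrac12(I+A)\lambda,\qquad\rho=|z|,\qquad\omega=z/\rho,$$

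$$V=\Phi_\lambda(1+v/3),\qquad\sigma^2=|\lambda|^2-3|\lambda-z|^2.$$

Let $V_\omega$ be the quadratic form $V$ restricted to $\omega^\perp$, and put

$$J(\lambda)=\frac{\rho^{k-1}}{\sigma(\det V_\omega)^{1/2}},\qquad\Delta(\lambda)=\omega^T\Phi_\lambda(1+v/3-1/a)\,\omega\ge0.$$

The quantity $J$ will bound from below the contribution of the direction $\omega$ to the error rate, relative to its chi-square value. It can be less than one. The next lemma shows that the loss in $\log J$ is at most linear in $\lambda$.

**LEMMA 4.** *Let $\gamma=\frac16\int x\,\mathrm{tr}\,M(dx)$. For $\lambda\in\Sigma$ we have $\sigma^2>0$ and*

$$\rho=\frac{1+|\lambda|^2}{2\lambda\cdot\omega},\qquad1\le\rho^2\le\frac98,\qquad\lambda^T\Phi_\lambda\{v^{-2}(1+v)\log^2(1+v)\}\lambda\le\sigma^2,\tag{2.11}$$

$$\log J(\lambda)\ge(k+1)\log\rho-\gamma\cdot\lambda+\Delta(\lambda)/2.\tag{2.12}$$

PROOF. Since $M(\mathbb R^k)=I$, the Cauchy–Schwarz inequality gives the standard matrix inequalities $\Phi_\lambda(g^2)\ge\Phi_\lambda(g)^2$ and $\Phi_\lambda(1/a)\ge A^{-1}$. The first of these, with $g=1-a$ and (2.6), gives the last part of (2.11). The first part of (2.11) follows from $\lambda^TA\lambda=1$.

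The eigenvalues of $A$ lie in $[3/5,2]$, so those of $S=(I-A)(I+A)^{-1}$ lie in $[-1/3,1/4]$. Let $s_j=\omega^TS^j\omega$. Since $\lambda=z+Sz$ and $A\lambda=z-Sz$,

$$1=\rho^2(1-s_2),\qquad\sigma^2=\rho^2(1+2s_1-2s_2)>0.$$

As $0\le s_2\le1/9$, we get $1\le\rho^2\le9/8$ and $2\log\rho\le9s_2/8$. Also,

$$A^{-1}=I+2S+2S^2(I-S)^{-1}\ge I+2S+\tfrac32S^2.$$

Applying $\log t\le t-1$ to the eigenvalues of $V_\omega$,

$$\log\det V_\omega\le\mathrm{tr}\,V-\omega^TV\omega-(k-1)\le2\gamma\cdot\lambda-2s_1-\tfrac32s_2-\Delta.$$

Similarly, $\log\sigma^2\le2\log\rho+2s_1-2s_2$. The terms in $s_1$ cancel, leaving

$$2\log J\ge2(k-2)\log\rho+\tfrac72s_2-2\gamma\cdot\lambda+\Delta.$$

Finally, $\frac72s_2\ge6\log\rho$. □

The factor $\rho^{k+1}$ is enough to offset any linear term on average. Let $d\omega$ denote the uniform probability measure on the unit sphere.

**LEMMA 5.** *Let $k\ge2$. Suppose that $\lambda(\omega)=\rho(\omega)\omega+d(\omega)$, where $d$ is measurable, $|d|\le3/8$ and $\rho=(1+|d|^2)^{1/2}$. Then there is a probability density $w$ with $e^{-2k}\le w\le e^{2k}$ such that*

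$$\int\lambda w\,d\omega=0,\qquad\int w\log(\rho^{k+1}/w)\,d\omega\ge0.$$

PROOF. Take $w$ proportional to $\exp(\xi\cdot\omega)$. For large $|\xi|$ we have $\xi\cdot\int\lambda w\,d\omega>0$. By Brouwer's theorem, some $\xi$ gives $\int\lambda w\,d\omega=0$. If $\xi=0$, we are done. Otherwise let $\beta=|\xi|$, $U=\xi\cdot\omega/\beta$ and $u=EU$, where expectations are taken under $w$.

As a function of $\beta$, $u$ is the Bessel ratio $I_{k/2}(\beta)/I_{k/2-1}(\beta)$, and $\mathrm{Var}\,U=u'=1-u^2-(k-1)u/\beta$. Amos (1974) proved that $u\ge\beta/\{k/2+(\beta^2+k^2/4)^{1/2}\}$, which is equivalent to

$$\beta\le ku/(1-u^2).\tag{2.13}$$

It follows that $u'\le u/\beta$. So $u/\beta$ decreases from $1/k$, and $\mathrm{Var}\,U\le1/k$. The derivative of $E\log w$ with respect to $u$ is $\beta$, so (2.13) also gives $E\log w\le-\frac k2\log(1-u^2)$.

Let $t$ and $s\le3/16$ be the mean and standard deviation of $|d|$, and put $u_0=t/(1+t^2)^{1/2}$. From $E\lambda=0$ we get $uE\rho+\mathrm{Cov}(\rho,U)\le t$. Here $E\rho\ge(1+t^2)^{1/2}$, and $\rho$ has standard deviation at most $3s/8$. Therefore

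$$u\le u_1:=u_0+3s/(8\sqrt k)\le1/2.$$

By (2.13), $\beta\le k$, which gives the bounds on $w$. Moreover,

$$E\log w\le\tfrac k2\log(1+t^2)+\tfrac43ku_1(u_1-u_0)=\tfrac k2\log(1+t^2)+\tfrac12\sqrt k\,su_0+\tfrac3{16}s^2.$$

The function $\frac12\log(1+x^2)$ has second derivative at least $3/5$ on $[0,3/8]$, and $\log(1+t^2)\ge u_0^2$. Hence

$$(k+1)E\log\rho\ge\tfrac k2\log(1+t^2)+\tfrac12u_0^2+\tfrac3{10}(k+1)s^2.$$

Since $\frac12\sqrt k\,su_0\le\frac12u_0^2+\frac18ks^2$, the lemma follows. □

In the setting of Lemma 5, for any unit vector $u$ we have $\lambda(\omega)\cdot u\ge3/8$ on the cap $\omega\cdot u\ge3/4$. Thus there is $c_k>0$, depending only on $k$, with

$$\int(\lambda\cdot u)_+\,w\,d\omega\ge c_k\qquad\text{for all }|u|=1.\tag{2.14}$$

Fix $L\ge2/c_k$ for which (2.10) holds. We shall use (2.8) with

$$f_\lambda(x)=\begin{cases}(1+\lambda\cdot x)_+,&|x|\le L,\\ L(\lambda\cdot x)_+/|x|,&|x|>L,\end{cases}$$

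writing $E_\lambda$, $P_\lambda$ and $Z_\lambda$ accordingly. By (2.9) and (2.10), uniformly on compact sets of $\lambda$,

$$G_n(\lambda):=\frac{E_\lambda W}{r}\to G(\lambda):=\frac{K(\lambda)+y_\infty(\lambda)}{1+y_\infty(\lambda)/N}.\tag{2.15}$$

On $D$ we have $G=K$ and $Z_\lambda\to1$. Outside $D$ we have $K\ge1/2$, and either $K>1/2$ or $y_\infty>0$. Since $N>1/2$, it follows that $G>1/2$ outside $D$.

For a fixed integer $q$, let $\chi(x)=(x,x^{\otimes2},\dots,x^{\otimes q})1_{\{|x|\le L\}}$ and $T=r^{-1}\sum_i\chi(X_i)$. The next lemma is the step that fails for $k=1$.

**LEMMA 6.** *Let $k\ge2$. There is a set $\mathcal N\subset\Sigma$ of surface measure zero with the following property. Suppose $\lambda_n\to\lambda\in\Sigma\setminus\mathcal N$ and $G_n(\lambda_n)=1/2$, and let $T'=\sqrt r(T-E_{\lambda_n}T)$. Under $P_{\lambda_n}$, the pair $((W-r/2)/\sqrt r,\,T')$ converges in law to a centered normal pair $(W_*,T_*)$ with $0<\mathrm{Var}\,W_*\le\sigma^2$. Further, in the sense of vague convergence,*

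$$\sqrt r\,P_{\lambda_n}(W-r/2\in du,\ T'\in dt)\to(2\pi\,\mathrm{Var}\,W_*)^{-1/2}\,du\;P(T_*\in dt\mid W_*=0).$$

PROOF. Under $P_{\lambda_n}$, the second and third absolute moments of $\log f_{\lambda_n}(X)$ and of $\chi(X)$ are $O(r/n)$. The covariances of the normalized sums converge by (2.10). Lyapunov's theorem gives the normal limit, and (2.11) gives $\mathrm{Var}\,W_*\le\sigma^2$.

Let $\psi_n$ be the characteristic function of $\log f_{\lambda_n}(X)$. Then $(n/r)(1-|\psi_n(t)|)$ converges locally uniformly to a continuous function $g(t)$, as follows.

- If $N=\infty$, then $(n/r)(\psi_n-1)$ converges by (2.10), and
$$g(t)=\lambda^T\Phi_\lambda\big[v^{-2}(1+v)\{1-\cos(t\log(1+v))\}\big]\lambda.$$
Let $\mathcal S$ be the support of $M$ together with the origin.
- If $N<\infty$, then $M(\{0\})=0$, and $P$ converges weakly to a law $P_\infty$ with mean zero. In this case $g(t)=N(1-|\int(1+v)^{1+it}dP_\infty|)$. Let $\mathcal S$ be the support of $P_\infty$.

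Let $\mathcal N$ consist of those $\lambda\in\Sigma$ for which $g(t)=0$ for some $t\ne0$. For such $\lambda$ we have $\lambda^TM(\{0\})\lambda=0$, and $t\log(1+\lambda\cdot x)$ is constant modulo $2\pi$ on $\mathcal S\cap\{v>-1\}$.

We show that $\mathcal N$ is null. Hyperplanes through the origin meet $\Sigma$ in null sets, so we may suppose that $M(\{0\})=0$. By strict convexity, each $x\in\mathcal S$ satisfies $\lambda\cdot x=-1$ for at most one $\lambda\in\Sigma$.

If $\mathcal S$ is infinite, fix distinct points $x_j\to x_*$ in $\mathcal S$ with $x_j\ne x_*$. With at most one exception, each $\lambda\in\mathcal N$ is orthogonal to $x_j-x_*$ for large $j$. So $\mathcal N$ is null.

If $\mathcal S$ is finite, then with finitely many exceptions each $\lambda\in\mathcal N$ satisfies $1+\lambda\cdot x=Ce^{\beta j(x)}$ on $\mathcal S$, where $\beta>0$ and $j$ is nonconstant and integer valued. Given $j$ and $\beta$, the constant $C$ is fixed by the value at $x=0$ when $N=\infty$, and by $\int(1+v)\,dP_\infty=1$ when $N<\infty$. In the first case $K=\int\kappa(e^{\beta\{j(x)-j(0)\}}-1)\,d\nu$. In the second, $K$ is $N$ times the information of an exponential tilt of $P_\infty$. Both expressions increase strictly with $\beta$. As $K=1/2$ and $\mathcal S$ spans $\mathbb R^k$, each $j$ gives at most one $\lambda$. So $\mathcal N$ is countable, and it is null because $k\ge2$.

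Now let $\lambda\notin\mathcal N$. Then $\mathrm{Var}\,W_*>0$, since otherwise $g\equiv0$. Using the third moment bound near $t=0$ and $g>0$ elsewhere, we get $n(1-|\psi_n(t)|)\ge crt^2$ eventually on any bounded interval.

For any random variable $U$, $2(1-|Ee^{iU}|)=\min_\beta\|e^{iU}-e^{i\beta}\|_2^2$. Since $\|\chi(X)/\sqrt r\|_2=O(n^{-1/2})$, the triangle inequality gives, for fixed $\zeta$ and bounded $t$,

$$|E_{\lambda_n}\exp(itW+i\zeta\cdot T')|\le C\exp(-crt^2/2).$$

Let $h$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion and dominated convergence give

$$\sqrt r\,E_{\lambda_n}\{h(W-r/2)e^{i\zeta\cdot T'}\}\to(2\pi\,\mathrm{Var}\,W_*)^{-1/2}E(e^{i\zeta\cdot T_*}\mid W_*=0)\int h(u)\,du.$$

Apply this to the functions $h_0(u)e^{isu}$, for one strictly positive $h_0$ of this kind, and use Lévy's continuity theorem. □

PROOF OF THEOREM 1. We show that (2.7) implies $\ell\ge1$, and $\ell>1$ if $N<\infty$. This gives (2.3) and (b) by contradiction. Owen's (1990) theorem, applied to normal data as $n\to\infty$, gives $B(k,r)\ge1-\alpha(r)$ and completes (a).

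*Step 1. A statistic that estimates $z$.* Given a small $\varepsilon>0$, choose a polynomial $p(v)=\sum_{j=1}^qp_jv^{j-1}$ such that, with $\bar p(v)=\int_0^1p(tv)\,dt$,

$$(1+v)p(v)^2\le1+v/3+\varepsilon,\qquad|\bar p(v)-\{1+a(v)\}/2|\le\varepsilon\qquad\text{on }[-1,2].\tag{2.16}$$

By (2.5) and the monotonicity of $\varphi'$, a close uniform approximation to $\varphi'(cv)$ will do, with $c<1$ near $1$. Put $z_p(\lambda)=\Phi_\lambda(\bar p)\lambda$. Then $z_p=z+O(\varepsilon)$ uniformly on $\Sigma$, and the derivative of $z_p$ is $\Phi_\lambda(p)$.

Let $\mu_1=0$, $\mu_2=I$ and $\mu_j=\int x^{\otimes j}d\nu$ for $j\ge3$. Square brackets will denote contraction of tensors. The mean $E_\lambda T$ converges locally uniformly to a continuous function $\tau(\lambda)$, and $\tau_j(\lambda)=\mu_j+\mu_{j+1}[\lambda]$ for $\lambda\in D$. In the manner of a one-step estimator, define the polynomial map

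$$\Xi(\tau)=z_p(\tau_1)+\sum_{j=1}^qp_j\big(\tau_j-\mu_j-\mu_{j+1}[\tau_1]\big)\big[\tau_1^{\otimes(j-1)}\big].$$

For $\lambda\in D$ we have $\Xi(\tau(\lambda))=z_p(\lambda)$, and the derivative of $\Xi$ at $\tau(\lambda)$ is $t\mapsto\sum_jp_jt_j[\lambda^{\otimes(j-1)}]$. This derivative sends $\chi(x)$ to $x\,p(\lambda\cdot x)1_{\{|x|\le L\}}$. Hence it sends $T_*$ to a vector with covariance at most

$$\Phi_\lambda\{(1+v)p^2\}\le V+\varepsilon I.\tag{2.17}$$

*Step 2. A tilt for every direction.* Write $\Xi_n(\lambda)=\Xi(E_\lambda T)$. Choose a dilate $D'$ of $D$, slightly larger than $D$, such that eventually $\lambda\cdot\Xi_n(\lambda)>0$ on $D'\setminus\frac12D$. For a unit vector $\omega$, consider the vector field

$$\Xi_n(\lambda)-\{|\Xi_n(\lambda)|+\tfrac12-G_n(\lambda)\}_+\,\omega.$$

On the boundary of $D'$ we eventually have $G_n>1/2$, so the second term is shorter than the first. The field therefore has degree one, and it has a zero $\lambda_n(\omega)$ in $D'$. Taking the lexicographically smallest zero makes $\lambda_n$ measurable.

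At a zero, $\Xi_n=0$ would force $G_n\ge1/2$. This is impossible, because $G_n<1/2$ on $\frac12D$ and $\Xi_n\ne0$ on the rest of $D'$. Thus

$$G_n(\lambda_n(\omega))=1/2,\qquad\Xi_n(\lambda_n(\omega))/|\Xi_n(\lambda_n(\omega))|=\omega.$$

By (2.15), $\lambda_n(\omega)$ approaches $\Sigma$ uniformly in $\omega$. Every limit point $\lambda$ satisfies $z_p(\lambda)/|z_p(\lambda)|=\omega$. The map $z_p/|z_p|$ is Lipschitz on $\Sigma$, so for almost every $\omega$ no limit point lies in $\mathcal N$.

Put $\rho_n(\omega)=(1+|\lambda_n|^2)/(2\lambda_n\cdot\omega)$, so that $|\lambda_n-\rho_n\omega|^2=\rho_n^2-1$. Since $1/8<(3/8)^2$, (2.11) shows that Lemma 5 eventually applies to $\lambda_n$ if $\varepsilon$ is small. Let $w_n$ be the density it provides.

*Step 3. Adding up the directions.* For $\delta>0$, let $\mathcal A_\omega$ be the event that $\Xi(T)\neq0$ and $\Xi(T)/|\Xi(T)|$ is within $\delta/\sqrt r$ of $\omega$. Let $c(r)$ be the $d\omega$-measure of a cap of that radius. For every sample, $\int1_{\mathcal A_\omega}d\omega\le c(r)$. Integrating (2.8) therefore gives

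$$\frac{P\{l(\theta_0)\ge r\}}{\alpha(r)}\ge\int Z^n_{\lambda_n(\omega)}J_n(\omega)\,d\omega,\qquad J_n(\omega)=\frac{E_{\lambda_n(\omega)}(e^{-W};\,W\ge r/2,\ \mathcal A_\omega)}{c(r)\alpha(r)}.\tag{2.18}$$

Suppose $\lambda_n(\omega)\to\lambda\notin\mathcal N$ along a subsequence. We apply Lemma 6 and the delta method. Conditioning on $W_*$ can only reduce the covariance in (2.17), and reducing the covariance of a centered normal vector increases the probability of a centered ball. Hence the numerator of $J_n(\omega)$ is at least

$$\{1+o(1)\}e^{-r/2}(2\pi r\sigma^2)^{-1/2}P(|U|<\delta),$$

where $U$ is centered normal on $\omega^\perp$ with covariance $(V+\varepsilon I)_\omega/|z_p(\lambda)|^2$.

The sphere has area $2\pi^{k/2}/\Gamma(k/2)$. Using this and (2.2), the powers of $r$ and the numerical constants cancel, and we obtain

$$\liminf J_n(\omega)\ge\{1-O(\delta^2)\}\frac{|z_p(\lambda)|^{k-1}}{\sigma\{\det(V+\varepsilon I)_\omega\}^{1/2}}.$$

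As $\varepsilon,\delta\to0$, the right side tends to $J(\lambda)$ uniformly on $\Sigma$. So, given $\eta\in(0,1)$, Lemma 4 lets us fix $\varepsilon$ and $\delta$ such that

$$\liminf\{J_n(\omega)-(1-\eta)\rho_n^{k+1}e^{-\gamma\cdot\lambda_n}\}\ge0\qquad\text{for almost every }\omega.\tag{2.19}$$

The subtracted function is bounded above and away from zero. Since $J_n\ge0$, the negative part of the difference tends to zero in $L^1$.

*Step 4. The factor $Z^n$.* Let $\bar x=nE(X;|X|\le L)$ and $\bar n=nP(|X|>L)$. Then

$$n(Z_{\lambda_n(\omega)}-1)\ge F_n(\omega):=\bar x\cdot\lambda_n+nE\{L(\lambda_n\cdot X)_+/|X|-1;\ |X|>L\}.$$

Clearly $|F_n|\le C(|\bar x|+\bar n)$. By Lemma 5, (2.14) and the choice of $L$,

$$\int F_nw_n\,d\omega\ge\bar n,\qquad\int(F_n)_+w_n\,d\omega\ge c_k|\bar x|-\bar n.$$

Suppose that $|\bar x|+\bar n\to\infty$. These bounds imply that $F_n\ge c(|\bar x|+\bar n)$ on a set of measure at least $c$, for some $c>0$. On that set $Z^n\ge1+F_n\to\infty$. Then (2.18) and (2.19) contradict (2.7).

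So we may assume that $F_n$ is uniformly bounded, and then $Z^n\ge e^{F_n}+o(1)$ uniformly. By (2.18), (2.19) and Jensen's inequality,

$$\begin{aligned}\ell&\ge(1-\eta)\liminf\int\rho_n^{k+1}\exp(F_n-\gamma\cdot\lambda_n)\,d\omega\\&\ge(1-\eta)\liminf\exp\int\{\log(\rho_n^{k+1}/w_n)+F_n-\gamma\cdot\lambda_n\}\,w_n\,d\omega\ \ge\ 1-\eta.\end{aligned}$$

As $\eta$ is arbitrary, $\ell\ge1$.

Finally, let $N<\infty$. Then $M(\{0\})=0$, so the support of $M$ contains a point $x_0\ne0$. If $\lambda\in\Sigma$ has $z\cdot x_0\ge\frac34|z||x_0|$, then $\lambda\cdot x_0>0$, and so $\Delta(\lambda)>0$ by Lemma 1. By compactness, $\Delta\ge2c_0>0$ for all such $\lambda$. Thus, for small $\varepsilon$, the subtracted function in (2.19) may be multiplied by $e^{c_0}$ on the cap $\omega\cdot x_0\ge0.8|x_0|$. Since $c_0$ does not depend on $\eta$ and $w_n\ge e^{-2k}$, the last display now gives $\ell>1$. □

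**3. Concluding remarks.** For $k\ge2$, Theorem 1 and monotonicity in $r$ give a constant $c>0$, depending only on $k$, such that the error rate is at least $c\,\alpha(r)$ at every level. The theorem also restricts calibration, because $\alpha(r+h)/\alpha(r)\to e^{-h/2}$. A nonrandom critical value that achieves coverage $1-\alpha$, even for one continuous distribution and one sample size, must be at least the chi-square quantile minus $o(1)$ as $\alpha\to0$.

The theorem shows how large a critical value is needed to approach the convex hull bound. For fixed $k\ge2$, $1-b(k,n)$ is of order $n^{k-1}2^{-n}$. An error rate within a constant factor of this requires $r\ge2n\log2-k\log n-O(1)$. The example in Theorem 2 attains $b(1,n)$ with a critical value smaller by $\log n$ than this formula would allow. It exploits the discreteness of the likelihood ratio. When $k\ge2$, Lemma 6 confines such effects to a null set of directions.

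Our argument uses compactness and gives no numerical value for $r_0$. It does not determine $B(k,r)$ at a fixed level such as 95%, and it does not give the exact order of $1-B(1,r)$. It also concerns the statistic $l(\theta_0)$ with the whole parameter specified. We do not know whether the same bound holds after nuisance parameters are profiled out.
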